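\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\BE}{\operatorname{BE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\psim}{\overset{p}{\sim}}

\begin{document}

\title{On Sharp Conditions for Bahadur Efficiency\\ of Power Divergence Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power divergence statistics of all positive orders are compared in the Bahadur sense for $n$ observations in $k$ cells. Harremo\"es and Vajda proved that the likelihood ratio statistic is infinitely more efficient than the statistic of order $\alpha>1$ if the hypothesis is uniform and $k^{2-1/\alpha}\ln n=o(n)$. Here this conclusion is obtained for every hypothesis with vanishing cell probabilities as soon as $k=o(n)$. This condition cannot be weakened, even for nearly uniform hypotheses. For the uniform hypothesis, and alternatives whose likelihood ratios converge and satisfy a moment condition, the exact error exponents are found in the whole range $k=o(n^2)$. In this range the efficiency is infinite if and only if $k=o(n^2/(\ln n)^{\alpha/(\alpha-1)})$. It is also shown that, when $n/k$ stays bounded, the statistics of orders $\alpha<1$ can be strictly more efficient than the likelihood ratio statistic.
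\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{o} decide whether independent signals come from a prescribed source, one often quantizes them and compares the observed cell frequencies with the expected ones. A fine quantizer preserves more information about the source, but it leaves few observations in each cell. This paper asks how fine the quantizer may be before the known ranking of the standard test statistics changes.

Let $n$ independent observations fall into $k$ cells according to a distribution $P_n=(p_1,\dots,p_k)$. Denote by $X=(X_1,\dots,X_k)$ the cell counts and by $\hat P_n=X/n$ the empirical distribution. The hypothesis is
\[
\mathcal H:\ P_n=Q_n
\]
for a given $Q_n=(q_1,\dots,q_k)$ with positive coordinates. It is rejected for large values of a \emph{power divergence statistic} $\hat D_{\alpha,n}=D_\alpha(\hat P_n,Q_n)$, $\alpha>0$, where
\[
D_\alpha(P,Q)=\frac{\sum_j p_j^\alpha q_j^{1-\alpha}-1}{\alpha(\alpha-1)}\quad(\alpha\ne1),
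\qquad
D_1(P,Q)=\sum_j p_j\ln\frac{p_j}{q_j}.
\]
The orders $2$, $1$ and $1/2$ give the Pearson, likelihood ratio and Freeman--Tukey tests. The same tests result from the R\'enyi divergences
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_j p_j^\alpha q_j^{1-\alpha},\qquad D_1(P\|Q)=D_1(P,Q),
\]
which are nondecreasing in $\alpha$. The model is called \emph{dense} if $n/k\to\infty$, \emph{sparse} if $n/k$ has a finite positive limit, and \emph{very sparse} if $n/k\to0$ while $n^2/k\to\infty$.

For dense models, Quine and Robinson \cite{QR} showed that the Pearson test is inferior to the likelihood ratio test in the Bahadur sense; see also Kallenberg \cite{Kal}. Harremo\"es and Vajda \cite{HV08,HV10} compared arbitrary orders $0<\alpha_1<\alpha_2$. The main theorem of \cite{HV10} gives a finite efficiency for $\alpha_2\le1$ if $k\ln n=o(n)$ and the hypothesis is \emph{regular}, which means that $\max_jq_j\to0$ and $k\min_jq_j$ is bounded away from zero. For $\alpha_2>1$ it gives an infinite efficiency if the hypothesis is uniform and
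\begin{equation}\label{old}
k^{2-1/\alpha_2}\ln n/n\longrightarrow0 .
\end{equation}
Large deviations in sparse models were studied by Ronzhin \cite{Ron} and Kolodzei \cite{Kol}. For very sparse models, Huang and Meyn \cite{HM} found the exponents of the coincidence test and showed that the Pearson test has exponent zero on the same scale. Mirakhmedov \cite{Mir} and Gupta and Price \cite{GP} treat alternatives that approach the hypothesis.

Theorem~\ref{main} below replaces both growth conditions of \cite{HV10} by $k=o(n)$ and admits non-uniform hypotheses for all orders. Proposition~\ref{sharp} shows that no weaker growth condition suffices for regular hypotheses. For the uniform hypothesis, Theorem~\ref{main} replaces \eqref{old} by the necessary and sufficient condition
\begin{equation}\label{new}
k(\ln n)^{\alpha_2/(\alpha_2-1)}/n^2\longrightarrow0 .
\end{equation}
For the Pearson statistic the admissible number of cells thus grows from $o((n/\ln n)^{2/3})$ to $o((n/\ln n)^2)$. These comparisons rest on the exact exponents in Theorem~\ref{exponents}. The overlap with earlier work is described in the Appendix.

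\section{Basic model}

Write $q_{\min}$ and $q_{\max}$ for the extreme coordinates of $Q_n$, and put
\[
\lambda_n=\frac nk,\qquad \mu=\frac{n^2}{2k},\qquad f_j=\frac{p_j}{q_j},\qquad W_j=\frac{X_j}{nq_j},\qquad V_\alpha=\sum_jq_jW_j^\alpha .
\]
Let $F_n$ be the likelihood ratio, that is, the random variable equal to $f_j$ with probability $q_j$. For $\alpha>1$ the statistic $V_\alpha=1+\alpha(\alpha-1)\hat D_{\alpha,n}$ is an increasing function of $\hat D_{\alpha,n}$. We also use
\[
h_\alpha(x)=\frac{x^\alpha-x}{\alpha-1}\quad(\alpha\neq1),\qquad h_1(x)=x\ln x,\qquad \phi(x)=x\ln x-x+1 .
\]
Each $h_\alpha$ is strictly convex, vanishes at $0$ and $1$, and maps $[1,\infty)$ increasingly onto $[0,\infty)$. If $Q_n$ is uniform, then $\hat D_{\alpha,n}$ is an increasing affine function of
\[
S_\alpha=\sum_jh_\alpha(X_j).
\]
The Poisson law with mean $u$ is denoted by $\pi_u$, and $m_\alpha(u)=\sum_x\pi_u(x)h_\alpha(x)$. The function $m_\alpha$ is strictly convex, because $m_\alpha''(u)$ is the $\pi_u$-mean of the second difference of $h_\alpha$.

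\paragraph*{Convention}
The symbols $\PP_0,\E_0$ refer to $\mathcal H$. Convergence in probability refers to the alternative $P_n$, and $Y_n\psim y_n$ means $Y_n/y_n\pto1$. The letter $C$ denotes constants independent of $n$ and $j$. All arguments apply along arbitrary sequences of pairs $(n,k)$ that satisfy the stated conditions, so we may pass to subsequences.

\medskip
The following assumptions will be used.
\begin{itemize}
\item[\textbf{A}:] $q_{\max}\to0$, and hence $k\to\infty$. This is assumed throughout.
\item[\textbf{I}$\alpha$:] $D_\alpha(P_n\|Q_n)\to R_\alpha$ for some $0<R_\alpha<\infty$.
\item[\textbf{U}$\alpha$:] $Q_n$ is uniform, $\mu\to\infty$, $F_n$ converges in law to a nonconstant variable $F$, and the variables $F_n^{\bar\alpha}$ are uniformly integrable, where $\bar\alpha=\max\{2,\alpha\}$.
\end{itemize}
Assumption \textbf{I}$\alpha$ is the identifiability condition of \cite{HV10} in terms of R\'enyi divergence. It omits only the boundary case for $\alpha<1$ in which the logarithm in their efficiency formula is infinite. Assumption \textbf{U}$\alpha$ holds, for instance, if a nonconstant density in $L^{\bar\alpha}[0,1]$ is quantized into $k=o(n^2)$ equal intervals. It implies \textbf{I}$\gamma$ for $0<\gamma\le\bar\alpha$, and also
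\[
\E F=1,\qquad r:=\E F^2>1 .
\]

\begin{definition}\label{def}
Let $\mathsf e_{\alpha,n}(x)=\PP_0(\hat D_{\alpha,n}\ge x)$. The \emph{exponent} of $\hat D_{\alpha,n}$ is minus the logarithm of its attained level,
\[
K_{\alpha,n}=-\ln\mathsf e_{\alpha,n}(\hat D_{\alpha,n}).
\]
The \emph{Bahadur efficiency} $\BE(\alpha_1;\alpha_2)\in[0,\infty]$ of $\hat D_{\alpha_1,n}$ with respect to $\hat D_{\alpha_2,n}$ is the limit in probability of $K_{\alpha_1,n}/K_{\alpha_2,n}$, if it exists.
\end{definition}

This is the classical ratio of exact slopes. Its relation to ratios of sample sizes, including the one used in \cite{HV10}, is given in the Appendix. Exponents are computed by Bahadur's argument. Suppose that $Y_n$ is a strictly increasing function of $\hat D_{\alpha,n}$, that $Y_n\pto y$, and that $-\sigma_n^{-1}\ln\PP_0(Y_n\ge x)\to g(x)$ near $y$, with $g$ continuous and positive. Since tail probabilities are monotone,
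\begin{equation}\label{transfer}
K_{\alpha,n}\psim g(y)\,\sigma_n .
\end{equation}

\paragraph*{Standard tools}
Suppose that $\nu$ is a possible empirical distribution of $m$ independent draws from a discrete law $\pi$, and that $\nu$ has $d$ support points. Its probability lies between
\begin{equation}\label{types}
(m+1)^{-d}e^{-mD_1(\nu\|\pi)}\quad\text{and}\quad e^{-mD_1(\nu\|\pi)},
\end{equation}
see \cite{CT}. For arbitrary laws $\nu,\pi$ and $g\ge0$, writing $\nu(g)$ for the mean of $g$, Jensen's inequality gives
\begin{equation}\label{var}
\nu(g)\le D_1(\nu\|\pi)+\ln\pi(e^g).
\end{equation}
For fixed $\gamma\ge1$, the variance bound if $\gamma\le2$ and Rosenthal's inequality \cite{Ros} if $\gamma>2$ give
\begin{equation}\label{mom}
\E|X_j-np_j|^\gamma\le C\bigl(1+(np_j)^{\gamma/2}\bigr),\qquad \E X_j^\gamma\le C\bigl(1+(np_j)^\gamma\bigr).
\end{equation}
McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables which changes by at most $c$ when one variable is changed deviates from its mean by $\eta$ or more with probability at most $2\exp(-2\eta^2/(nc^2))$.

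Finally, let $Z^{(m)}$ be the counts of an initial segment of the infinite sequence of observations, the length of the segment being an independent Poisson variable with mean $m$. The coordinates of $Z^{(m)}$ are independent with laws $\pi_{mp_j}$. If the set $E$ is increasing in each coordinate, then for large $n$ and all $0<\eps<1$
\begin{equation}\label{pois}
\PP(Z^{((1-\eps)n)}\in E)-e^{-n\eps^2/2}\le\PP(X\in E)\le3\,\PP(Z^{(n)}\in E).
\end{equation}
Indeed, the first length exceeds $n$ with probability at most $e^{-n\eps^2/2}$, and the second is at least $n$ with probability tending to $1/2$. For integers $x\ge1$ we have
\begin{equation}\label{pmf}
e^{-u}(u/x)^x\le\pi_u(x)\le u^x/x!\le(eu/x)^x .
\end{equation}

\section{Consistency}

This section finds the limits of the statistics under the alternative. The first result extends the consistency theorem of \cite{HV10}, which assumes a regular hypothesis and, for $\alpha>2$, that $k\ln k=o(n)$.

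\begin{theorem}\label{cons1}
Let $k/n\to0$ and let \textbf{I}$\alpha$ hold. Then $D_\alpha(\hat P_n\|Q_n)\pto R_\alpha$ in each of the following cases:
\begin{itemize}
\item[(i)] $0<\alpha<1$;
\item[(ii)] $\alpha=1$, and either $nq_{\min}\to\infty$ or $D_\gamma(P_n\|Q_n)$ is bounded for some $\gamma>1$;
\item[(iii)] $\alpha>1$ and $nq_{\min}\to\infty$. In this case also $\E_0V_\alpha\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\chi=\sum_{p_j>0}(X_j/n-p_j)^2/p_j$. Then $\E\chi\le k/n\to0$.

(i) Subadditivity and concavity of $x^\alpha$, followed by the Schwarz inequality, give
\[
\Bigl|V_\alpha-\sum_jq_jf_j^\alpha\Bigr|\le\sum_jq_j|W_j-f_j|^\alpha\le\Bigl(\sum_j|X_j/n-p_j|\Bigr)^\alpha\le\chi^{\alpha/2}.
\]

(ii) We have $D_1(\hat P_n\|Q_n)=D_1(\hat P_n\|P_n)+n^{-1}\sum_jX_j\ln f_j$. The first term lies in $[0,\chi]$. The second has mean $D_1(P_n\|Q_n)$ and variance at most $n^{-1}\sum_jq_jf_j\ln^2f_j$. The last sum is at most $1+\ln^2q_{\min}$, and also at most $C\sum_jq_j(1+f_j^\gamma)$. Under either assumption the variance tends to zero.

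(iii) By \eqref{mom}, for large $n$,
\[
\E\sum_jq_j|W_j-f_j|^\alpha\le C(nq_{\min})^{-\alpha/2}\sum_jq_j(1+f_j^{\alpha/2})\longrightarrow0 .
\]
Minkowski's inequality in $L^\alpha(Q_n)$ gives $V_\alpha^{1/\alpha}-(\sum_jq_jf_j^\alpha)^{1/\alpha}\pto0$. The same bound with $f_j=1$ and Minkowski's inequality in $L^\alpha(\PP_0\times Q_n)$ give $\E_0V_\alpha\to1$.
\end{proof}

\begin{lemma}\label{lln}
Let $\lambda_n$ be bounded, let $\mu\to\infty$, and suppose that
\[
\omega(M)=\limsup_n\frac1k\sum_j(kp_j)^{\bar\alpha}1_{\{kp_j>M\}}\longrightarrow0\quad\text{as }M\to\infty .
\]
Then $\mu^{-1}\sum_{j\in A_n}\bigl(h_\alpha(X_j)-m_\alpha(np_j)\bigr)\pto0$ for arbitrary sets of cells $A_n$.
\end{lemma}

\begin{proof}
Since $h_\alpha(0)=h_\alpha(1)=0$, we have $\pi_u(h_\alpha^2)\le Cu^2$ and $0\le m_\alpha'(u)\le Cu$ on bounded intervals. Moreover,
\begin{equation}\label{mbound}
m_\alpha(u)\le C(u^2+u^{\bar\alpha})\quad\text{for all }u\ge0 .
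\end{equation}
Fix $0<\eps<1$ and $M\ge1$. With probability tending to one, $Z^{((1-\eps)n)}\le X\le Z^{((1+\eps)n)}$ coordinatewise. As $h_\alpha$ is nondecreasing on the nonnegative integers, $\sum_{A_n}h_\alpha(X_j)$ then lies between the two corresponding Poisson sums.

By \eqref{mbound} and $k\lambda_n^2=2\mu$, the cells with $kp_j>M$ contribute at most $C\mu(\omega(M)+o(1))$ to the means of these sums and to $\sum m_\alpha(np_j)$. Over the other cells, the Poisson sums have variances at most $C_M\mu$ and means within $C_M\eps\mu$ of $\sum m_\alpha(np_j)$. Apply the Markov and Chebyshev inequalities, and let $n\to\infty$, $\eps\to0$, $M\to\infty$ in this order.
\end{proof}

\begin{theorem}\label{cons2}
Let \textbf{U}$\alpha$ hold. If $\lambda_n\to\lambda\in(0,\infty)$, then
\[
S_\alpha/k\pto s_\alpha:=\E m_\alpha(\lambda F)>m_\alpha(\lambda)=\lim\E_0S_\alpha/k .
\]
If $\lambda_n\to0$, then $S_\alpha/\mu\pto h_\alpha(2)\,r$.
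\end{theorem}

\begin{proof}
By Lemma~\ref{lln} we may replace $S_\alpha$ by $k\E m_\alpha(\lambda_nF_n)$. Both limits follow from \eqref{mbound} and uniform integrability, using $m_\alpha(u)/u^2\to h_\alpha(2)/2$ as $u\to0$ for the second. The strict inequality is Jensen's. Under $\mathcal H$ the law of $X_1$ tends to $\pi_\lambda$ and its moments are bounded by \eqref{mom}, so $\E_0h_\alpha(X_1)\to m_\alpha(\lambda)$.
\end{proof}

\section{Bahadur efficiency}

The main results are Theorems~\ref{exponents} and \ref{main}. They are preceded by five lemmas. The first is classical for $\alpha=1$, see \cite{QR,Kal,Bar}. Its lower bound uses the idea from \cite{HV10} of restricting $Q_n$ to a subset.

\begin{lemma}\label{dense}
If $0<\alpha\le1$ and $k/n\to0$, then $-\ln\PP_0(D_\alpha(\hat P_n\|Q_n)\ge R)\sim nR$ for every $R>0$.
\end{lemma}

\begin{proof}
The event implies $D_1(\hat P_n\|Q_n)\ge R$. There are $\binom{n+k-1}{k-1}\le(e(n+k)/k)^k=e^{o(n)}$ empirical distributions, so by \eqref{types} its probability is at most $e^{-nR+o(n)}$.

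Since $q_{\max}\to0$, there are sets $A_n$ with $e^{-R}-o(1)\le Q_n(A_n)\le e^{-R}$. All observations fall into $A_n$ with probability $e^{-nR+o(n)}$. In that case
\[
D_\alpha(\hat P_n\|Q_n)=D_\alpha\bigl(\hat P_n\|Q_n(\cdot|A_n)\bigr)-\ln Q_n(A_n)\ge R.\qedhere
\]
\end{proof}

For $\alpha>1$ the exponent is $o(n)$, and counting empirical distributions leads to restrictions such as \eqref{old}. We use instead a truncation in the manner of Nagaev \cite{Nag}. Put
\[
B_{\alpha,n}=\frac n\alpha\,q_{\min}^{1-1/\alpha}\ln\frac1{q_{\min}} .
\]

\begin{lemma}\label{jump}
Let $\alpha>1$ and $nq_{\min}\ge c>0$. Then for every $t>0$
\[
-\ln\PP_0(V_\alpha\ge\E_0V_\alpha+t)\sim t^{1/\alpha}B_{\alpha,n}.
\]
\end{lemma}

\begin{proof}
Write $q=q_{\min}$ and $u_j=nq_j$. Note that $B_{\alpha,n}\to\infty$ and $B_{\alpha,n}=o(n)$. For fixed $M\ge e^{1/(\alpha-1)}$ let
\[
V'=\sum_jq_j(W_j\wedge M)^\alpha,\qquad T=\sum_jq_jW_j^\alpha1_{\{W_j>M\}},
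\]
so that $V'\le V_\alpha\le V'+T$. Changing one observation changes $V'$ by at most $\alpha M^{\alpha-1}/n$. Hence for every $\eta>0$ there is $c'>0$ with
\begin{equation}\label{bulk}
\PP_0(|V'-\E_0V'|\ge\eta)\le2e^{-c'n}.
\end{equation}
For a fixed $\tau>0$ put $w=(\tau/q)^{1/\alpha}$. Then $w\to\infty$, $qw\to0$ and
\begin{equation}\label{cost}
nqw\ln w\sim\tau^{1/\alpha}B_{\alpha,n}.
\end{equation}

\emph{Upper bound on the probability.} Take $0<\tau<t$ and $0<\eps<1$. By \eqref{bulk} with $\eta=t-\tau$, it suffices to bound $\PP_0(T\ge\tau)$. Since $q_jw^\alpha\ge\tau$ for every $j$, the event $T\ge\tau$ implies
\[
\sum_jq_j(W_j\wedge w)^\alpha1_{\{W_j>M\}}\ge\tau .
\]
This event is increasing. By \eqref{pois} we may, at the cost of a factor $3$, replace the $X_j$ by independent $Z_j$ with laws $\pi_{u_j}$. Put
\[
\theta=(1-\eps)w^{1-\alpha}\ln w,\qquad \xi_j=\theta u_j\bigl((Z_j/u_j)\wedge w\bigr)^\alpha1_{\{Z_j>Mu_j\}} .
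\]
The function $z^{1-\alpha}\ln z$ decreases on $[M,\infty)$. Therefore, once $w>M$, we have $\theta(z\wedge w)^\alpha\le(1-\eps)z\ln z$ for all $z>M$. Thus $\xi_j\le(1-\eps)Z_j\ln(Z_j/u_j)$ when $Z_j>Mu_j$. From $e^\xi-1\le\xi e^\xi$ and \eqref{pmf} we get
\[
\E e^{\xi_j}-1\le\theta u_j\sum_{x>Mu_j}\Bigl(\frac x{u_j}\Bigr)^{\alpha}e^x\Bigl(\frac x{u_j}\Bigr)^{-\eps x}
\le\theta u_jc^{-\alpha}\sum_{x\ge1}x^\alpha(eM^{-\eps})^x .
\]
Choose $M$ so large that the right side is at most $\eps\tau\theta u_j$. Since $\sum u_j=n$, Markov's inequality gives
\[
\PP_0(T\ge\tau)\le3e^{-(1-\eps)n\theta\tau}=3\exp\{-(1-\eps)^2nqw\ln w\}.
\]
Use \eqref{cost}, and let $\eps\downarrow0$ and $\tau\uparrow t$.

\emph{Lower bound on the probability.} Take $\tau=t+3\eta$. By \eqref{mom}, $\E_0W_j^{\alpha+1}\le C$. Hence $\E_0V_\alpha-\E_0V'\le C/M\le\eta$ for a suitable $M$. Let $q_i=q$ and $x=\lceil nqw\rceil$. For large $n$,
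\[
\PP_0(X_i=x)\ge(nq/x)^xe^{-2nq}=\exp\{-(1+o(1))nqw\ln w\}.
\]
By \eqref{bulk}, the same asymptotic lower bound holds for the event $\{X_i=x,\ V'>\E_0V'-\eta\}$. On this event, for large $n$,
\[
V_\alpha\ge V'+q(w^\alpha-M^\alpha)\ge\E_0V_\alpha-2\eta+\tau-qM^\alpha\ge\E_0V_\alpha+t .
\]
Use \eqref{cost} and let $\eta\downarrow0$.
\end{proof}

An upper bound on the exponent holds without any condition on $q_{\min}$.

\begin{lemma}\label{small}
If $\alpha>1$, $k/n\to0$ and \textbf{I}$\alpha$ holds, then $K_{\alpha,n}/n\pto0$.
\end{lemma}

\begin{proof}
Write $P=P_n$, $Q=Q_n$ and $A=\{j:nq_j<1\}$. Then $Q(A)\le k/n\to0$. Since $\sum q_jf_j^\alpha$ is bounded, H\"older's inequality gives $P(A)\to0$ and $\sum_Ap_j\ln^+f_j\to0$. Choose $i\notin A$ and put $\rho=q_i^{(\alpha-1)/(2\alpha)}$, so that $\rho\to0$ and $n\rho\ge\sqrt n$. With $\delta_i$ the point mass at $i$, define
\[
P'=P(A)P(\cdot|A)+\rho\,\delta_i+(1-P(A)-\rho)\,Q(\cdot|A^c),
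\]
omitting the first term if $P(A)=0$. By convexity,
\[
D_1(P'\|Q)\le\sum_Ap_j\ln^+f_j-P(A)\ln P(A)-\rho\ln q_i-\ln Q(A^c)\longrightarrow0 .
\]

Since $P'=P$ on $A$, we can couple $X$ with the counts $X'$ of $n$ observations from $P'$ so that they agree on $A$. By \eqref{mom}, the contribution of $A^c$ to $V_\alpha(X)$ has mean at most $C\sum q_j(1+f_j^\alpha)$, which is bounded. With probability tending to one $X_i'\ge n\rho/2$, and then cell $i$ contributes at least $2^{-\alpha}q_i^{(1-\alpha)/2}\to\infty$ to $V_\alpha(X')$. Hence $K_{\alpha,n}(X)\le K_{\alpha,n}(X')$ with probability tending to one.

An attained level satisfies $\PP_0(K_{\alpha,n}\ge x)\le e^{-x}$, so $\E_0e^{K_{\alpha,n}/2}\le2$. Now \eqref{var} gives
\[
\E K_{\alpha,n}(X')\le2nD_1(P'\|Q)+2\ln2=o(n).\qedhere
\]
\end{proof}

For sparse models and $0<\alpha\le1$ define
\begin{equation}\label{I}
I_\alpha(\lambda,s)=\inf\{D_1(\nu\|\pi_\lambda):\ \nu\text{ has mean }\lambda,\ \nu(h_\alpha)\ge s\},
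\end{equation}
where $\nu$ ranges over laws on the nonnegative integers. We consider this function on the open convex set $\mathcal G=\{(\lambda,s):\lambda>0,\ (1-\alpha)s<\lambda\}$.

\begin{lemma}\label{sparse}
Let $0<\alpha\le1$. The function $I_\alpha$ is finite and continuous on $\mathcal G$, and positive for $s>m_\alpha(\lambda)$. If $Q_n$ is uniform, $\lambda_n\to\lambda$ and $(\lambda,s)\in\mathcal G$, then
\[
-k^{-1}\ln\PP_0(S_\alpha\ge ks)\longrightarrow I_\alpha(\lambda,s).
\]
\end{lemma}

\begin{proof}
The law $(1-\lambda/x)\delta_0+(\lambda/x)\delta_x$ is admissible in \eqref{I} for large $x$, so $I_\alpha$ is finite. If $\nu$ has mean $\lambda$, then $D_1(\nu\|\pi_\lambda)=D_1(\nu\|\pi_1)-\phi(\lambda)$. Hence $I_\alpha(\lambda,s)+\phi(\lambda)$ is jointly convex, and therefore continuous on $\mathcal G$. Positivity follows from \eqref{var} with $g=\theta h_\alpha$ and small $\theta>0$, since $\pi_\lambda(e^{\theta h_\alpha})<\infty$ for $\theta<1$.

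Under $\mathcal H$, the vector $X$ is distributed as $k$ independent $\pi_{\lambda_n}$-variables conditioned to have sum $n$. The conditioning event has probability $\pi_n(n)\sim(2\pi n)^{-1/2}$. The law $\hat\nu=k^{-1}\sum_j\delta_{X_j}$ has mean $\lambda_n$, and $S_\alpha=k\hat\nu(h_\alpha)$. The number of its possible values is at most the number of partitions of $n$, which is $e^{O(\sqrt n)}$. Thus \eqref{types} gives
\[
\PP_0(S_\alpha\ge ks)\le\exp\{-kI_\alpha(\lambda_n,s)+o(k)\}.
\]

Conversely, let $s'>s$ with $(\lambda,s')\in\mathcal G$, and let $\nu$ be admissible for $(\lambda,s')$ with finite divergence. Condition $\nu$ on $\{0,\dots,M\}$, and restore its mean by mixing with a point mass at a fixed integer larger than $\lambda$. The mixing weight tends to zero as $M\to\infty$. So, with an arbitrarily small increase of the divergence, we may assume that $\nu$ has finite support and $\nu(h_\alpha)>s$.

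Give the count $x$ to $\lfloor k\nu(x)\rfloor$ cells for each $x\ge1$, and leave the other cells empty. Correct the total to $n$ by changing $o(k)$ counts by one. The resulting laws $\hat\nu$ have uniformly bounded support and converge to $\nu$. By \eqref{types},
\[
\PP_0(S_\alpha\ge ks)\ge\exp\{-kD_1(\nu\|\pi_\lambda)+o(k)\}.
\]
Optimize over $\nu$ and let $s'\downarrow s$.
\end{proof}

In very sparse models two mechanisms compete. The statistic can be large because many cells hold two observations, or because one cell holds many. Put $\beta=\min\{1,1/\alpha\}$ and
\begin{equation}\label{b}
b_{\alpha,n}=\begin{cases}
(2-2^\alpha)\,\mu\ln n,&0<\alpha<1,\\[2pt]
(\ln4)\,\mu\ln n/\ln\mu,&\alpha=1,\\[2pt]
\bigl((2^\alpha-2)\mu\bigr)^{1/\alpha}\ln(\mu^{1/\alpha}/\lambda_n),&\alpha>1.
\end{cases}
\end{equation}
The two terms in
\begin{equation}\label{Psi}
\Psi_{\alpha,n}(v)=\min_{1\le u\le v}\bigl\{\mu\,\phi(u)+b_{\alpha,n}(v-u)^\beta\bigr\},\qquad v>1,
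\end{equation}
are the costs of the two mechanisms.

\begin{lemma}\label{vsparse}
Let $Q_n$ be uniform, $\lambda_n\to0$ and $\mu\to\infty$. Then for all $\alpha>0$ and $v>1$
\[
-\ln\PP_0\bigl(S_\alpha\ge h_\alpha(2)\,v\mu\bigr)\sim\Psi_{\alpha,n}(v).
\]
\end{lemma}

\begin{proof}
Write $h=h_\alpha$, $a=h(2)$, $b=b_{\alpha,n}$ and $\lambda=\lambda_n$. Passing to a subsequence, assume that $b/\mu\to\zeta\in[0,\infty]$. Put $\sigma=b$ if $\zeta=0$ and $\sigma=\mu$ otherwise. Then $\sigma\to\infty$ and
\begin{equation}\label{g}
\frac{\Psi_{\alpha,n}(v)}\sigma\longrightarrow g(v)=\begin{cases}
(v-1)^\beta,&\zeta=0,\\
\min_{1\le u\le v}\{\phi(u)+\zeta(v-u)^\beta\},&0<\zeta<\infty,\\
\phi(v),&\zeta=\infty.
\end{cases}
\end{equation}
For fixed $t>0$ let $x_t>1$ solve $h(x_t)=at\mu$. Then $x_t$ is asymptotic to $(2-2^\alpha)t\mu$, to $(\ln4)t\mu/\ln\mu$, or to $((2^\alpha-2)t\mu)^{1/\alpha}$ in the three cases of \eqref{b}. Since $\mu/\lambda=n/2$, it follows that
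\begin{equation}\label{J}
J_t:=x_t\ln(x_t/\lambda)\sim t^\beta b .
\end{equation}

\emph{Step 1: cells with at least three observations.} Fix $t>0$, $M>0$ and $0<\eps<1$, and put
\[
y=at\mu,\qquad \theta=\min\{(1-\eps)J_t,\,M\mu\}/y .
\]
The sequence $\theta$ is bounded. We claim that for large $n$
\begin{equation}\label{key}
\theta\,(h(x)\wedge y)\le(1-\eps)\,x\ln(x/\lambda)\quad\text{for all }x\ge3 .
\end{equation}
For $\alpha<1$ this follows from $h(x)\le x/(1-\alpha)$ and $\lambda\to0$. Let $\alpha\ge1$. For $x\ge x_t$ the claim follows from $\theta y\le(1-\eps)J_t$. For $x<x_t$ it follows because
\[
\frac{h(x)}{x\ln(x/\lambda)}=\frac{h(x)}{x\ln x}\cdot\frac{\ln x}{\ln x+\ln(1/\lambda)}
\]
is a product of positive nondecreasing functions on $(1,\infty)$, and so is at most its value $y/J_t$ at $x_t$. This proves \eqref{key}.

Next we show that
\begin{equation}\label{Sigma}
\Sigma_n:=\sum_{x\ge3}h(x)\,e^{\theta(h(x)\wedge y)}\frac{\lambda^{x-2}}{x!}\longrightarrow0 .
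\end{equation}
Each term tends to zero, because $\theta$ is bounded. By \eqref{key} and \eqref{pmf}, a term with $x\ge2/\eps$ is at most
\[
h(x)e^x\lambda^{\eps x-2}x^{-\eps x}\le h(x)e^xx^{-\eps x}.
\]
This is summable, so \eqref{Sigma} follows by dominated convergence.

\emph{Step 2: upper bound on the probability.} The event $S_\alpha\ge av\mu$ is increasing. By \eqref{pois} we may replace the counts by independent $\pi_\lambda$-variables $Z_j$. Then $S_\alpha=aN+T$, where
\[
N=\#\{j:Z_j=2\},\qquad T=\sum_jh(Z_j)1_{\{Z_j\ge3\}} .
\]
The event $T\ge y$ implies $T'\ge y$, where $T'=\sum_j(h(Z_j)\wedge y)1_{\{Z_j\ge3\}}$. For $u\ge1$, independence, $k\lambda^2=2\mu$ and $e^\xi-1\le\xi e^\xi$ give
\[
\E\,u^Ne^{\theta T'}\le\exp\{\mu(u-1)+2\theta\mu\Sigma_n\}.
\]
By \eqref{Sigma}, $\theta\mu\Sigma_n=o(\theta y)$. Markov's inequality and \eqref{J} therefore yield
\begin{equation}\label{joint}
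-\ln\PP(N\ge u\mu,\ T\ge at\mu)\ge\mu\phi(u)+(1-o(1))\min\{(1-\eps)t^\beta b,\,M\mu\}.
\end{equation}
For $u=1$ the same proof applies with the condition on $N$ omitted. The bound also holds for $t=0$, by taking $\theta=0$.

Let $u_i=1+i(v-1)/d$ for $0\le i\le d$. If $aN+T\ge av\mu$, then for some $0\le i<d$ we have $N\ge u_i\mu$ and $T\ge a(v-u_{i+1})\mu$, with the condition on $N$ omitted for $i=0$. By \eqref{joint} and the union bound, the lower limit of $-\sigma^{-1}\ln\PP_0(S_\alpha\ge av\mu)$ is at least
\[
\begin{cases}
(1-\eps)(v-u_1)^\beta,&\zeta=0,\\
\min_{0\le i<d}\bigl[\phi(u_i)+\min\{(1-\eps)\zeta(v-u_{i+1})^\beta,M\}\bigr],&0<\zeta<\infty,\\
\min\{M,\phi(u_{d-1})\},&\zeta=\infty.
\end{cases}
\]
Each expression tends to $g(v)$ as $M\to\infty$, $\eps\to0$ and $d\to\infty$.

\emph{Step 3: lower bound on the probability.} Use the left inequality of \eqref{pois} with $\eps=\lambda^{1/3}$. The error term is $\exp(-\mu\lambda^{-1/3})$, which is negligible because $\sigma=O(\mu)$. So we may use independent Poisson counts $Z_j$ with mean $\lambda'\sim\lambda$.

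The number $N'$ of indices $j\ge2$ with $Z_j=2$ is binomial, with success probability $p\to0$ and $kp\sim\mu$. For $u<1$, Chebyshev's inequality gives $\PP(N'\ge u\mu)\to1$. For $u\ge1$ and $l=\lceil u\mu\rceil=o(k)$, Stirling's formula gives
\[
\PP(N'\ge u\mu)\ge\frac{((k-l)p)^l}{l!}(1-p)^k=\exp\{-\mu\phi(u)+o(\mu)\}.
\]
For $u<v$, \eqref{pmf} and \eqref{J} give
\[
\PP(Z_1=\lceil x_{v-u}\rceil)\ge\exp\{-(1+o(1))(v-u)^\beta b\}.
\]
The two events are independent and together imply $S_\alpha\ge av\mu$. For $u=v$ the first alone suffices. Let $u\uparrow1$ if $\zeta=0$, take a minimizer in \eqref{g} if $0<\zeta<\infty$, and take $u=v$ if $\zeta=\infty$.
\end{proof}

\begin{theorem}\label{exponents}
The exponents have the following asymptotics.
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{cons1},
\[
K_{\alpha,n}\psim\begin{cases}
nR_\alpha,&0<\alpha\le1,\\[2pt]
\bigl(e^{(\alpha-1)R_\alpha}-1\bigr)^{1/\alpha}B_{\alpha,n},&\alpha>1.
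\end{cases}
\]
\item[(b)] If \textbf{U}$\alpha$ holds and $\lambda_n\to\lambda\in(0,\infty)$, then
\[
K_{\alpha,n}\psim\begin{cases}
kI_\alpha(\lambda,s_\alpha),&0<\alpha\le1,\\[2pt]
\alpha^{-1}\bigl((\alpha-1)(s_\alpha-m_\alpha(\lambda))\,k\bigr)^{1/\alpha}\ln k,&\alpha>1.
\end{cases}
\]
\item[(c)] If \textbf{U}$\alpha$ holds and $\lambda_n\to0$, then $K_{\alpha,n}\psim\Psi_{\alpha,n}(r)$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we apply \eqref{transfer}. Part (a) follows from Theorem~\ref{cons1} and Lemmas~\ref{dense} and \ref{jump}.

For (b) use Theorem~\ref{cons2}. If $\alpha\le1$, then $(1-\alpha)m_\alpha(u)<u$ for $u>0$. Hence $(\lambda,s_\alpha)\in\mathcal G$, and Lemma~\ref{sparse} applies. If $\alpha>1$, apply Lemma~\ref{jump} with
\[
V_\alpha-\E_0V_\alpha=(\alpha-1)\lambda_n^{-\alpha}(S_\alpha-\E_0S_\alpha)/k,\qquad B_{\alpha,n}=\alpha^{-1}\lambda_nk^{1/\alpha}\ln k .
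\]

Part (c) follows from Theorem~\ref{cons2} and Lemma~\ref{vsparse} along every subsequence on which \eqref{g} holds, since each $g$ in \eqref{g} is continuous and positive. Every subsequence contains such a subsequence.
\end{proof}

\begin{theorem}\label{main}
Let $0<\alpha_1<\alpha_2$.
\begin{itemize}
\item[(a)] Let \textbf{I}$\alpha_1$ and \textbf{I}$\alpha_2$ hold and let $k/n\to0$. If $\alpha_2=1$ or $\alpha_1>1$, assume also that $nq_{\min}\to\infty$, which is automatic for regular hypotheses. Then
\[
\BE(\alpha_1;\alpha_2)=\begin{cases}R_{\alpha_1}/R_{\alpha_2},&\alpha_2\le1,\\ \infty,&\alpha_2>1.\end{cases}
\]
\item[(b)] Let \textbf{U}$\alpha_2$ hold and $\alpha_2>1$. Then
\[
\BE(\alpha_1;\alpha_2)=\infty\quad\text{if and only if}\quad\frac{k(\ln n)^{\alpha_2/(\alpha_2-1)}}{n^2}\longrightarrow0 .
\]
If this quotient tends to infinity, then $\BE(\alpha_1;\alpha_2)=1$.
\item[(c)] Let \textbf{U}$\alpha_2$ hold and $\alpha_2\le1$. If $\lambda_n\to\lambda\in(0,\infty)$, then
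\[
\BE(\alpha_1;\alpha_2)=I_{\alpha_1}(\lambda,s_{\alpha_1})/I_{\alpha_2}(\lambda,s_{\alpha_2}).
\]
If $\lambda_n\to0$ and $\alpha_2<1$, then $\BE(\alpha_1;\alpha_2)=1$. If $\lambda_n\to0$, $\alpha_2=1$ and $\ln n/\ln\mu\to\kappa\in[1,\infty]$, then
\begin{equation}\label{reverse}
\BE(\alpha_1;1)=\begin{cases}
1,&r\le4^\kappa,\\[4pt]
\dfrac{r\ln r-r+1}{\kappa r\ln4-4^\kappa+1}>1,&r>4^\kappa.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $\alpha_2\le1$ use Theorem~\ref{exponents}(a). For $\alpha_1>1$ use the same result and $B_{\alpha_1,n}/B_{\alpha_2,n}\to\infty$. If $\alpha_1\le1<\alpha_2$, case (i) or (ii) of Theorem~\ref{cons1} applies to $\alpha_1$, with $\gamma=\alpha_2$ in case (ii). Hence $K_{\alpha_1,n}\psim nR_{\alpha_1}$, while $K_{\alpha_2,n}/n\pto0$ by Lemma~\ref{small}.

(b) It suffices to consider subsequences on which $\lambda_n$ converges in $[0,\infty]$. If the limit is not zero, then \eqref{new} holds, and the efficiency is infinite by (a) or by Theorem~\ref{exponents}(b).

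Let $\lambda_n\to0$. By \eqref{Psi}, $\Psi_{\alpha,n}(r)\asymp\min\{\mu,b_{\alpha,n}\}$. For $\alpha>1$ and large $n$ we have $(n/2)^{1/\alpha}\le\mu^{1/\alpha}/\lambda_n\le n/2$, so $b_{\alpha,n}\asymp\mu^{1/\alpha}\ln n$. Consequently
\begin{equation}\label{order}
\Psi_{\alpha,n}(r)\asymp\begin{cases}\mu,&\alpha\le1,\\ \min\{\mu,\ \mu^{1/\alpha}\ln n\},&\alpha>1.\end{cases}
\end{equation}
Condition \eqref{new} says that $\mu^{1/\alpha_2}\ln n=o(\mu)$. If it holds, \eqref{order} gives $\Psi_{\alpha_1,n}(r)/\Psi_{\alpha_2,n}(r)\to\infty$. If it fails, this ratio is bounded along a subsequence. Now apply Theorem~\ref{exponents}(c).

If the quotient in \eqref{new} tends to infinity, then $\lambda_n\to0$ and $\ln\mu=O(\ln\ln n)$. Thus $b_{\alpha,n}/\mu\to\infty$ for every $\alpha\le\alpha_2$. By \eqref{g}, both exponents are asymptotic to $\mu\phi(r)$.

(c) The first assertion is Theorem~\ref{exponents}(b). Let $\lambda_n\to0$. For $\alpha<1$ we have $\zeta=\infty$ in \eqref{g}, so $K_{\alpha,n}\psim\mu\phi(r)$. For $\alpha=1$ we have $\zeta=\kappa\ln4$. If $\kappa$ is finite, the strictly convex function $\phi(u)+\zeta(r-u)$ has its unique minimum on $[1,r]$ at $u=\min\{r,4^\kappa\}$. If $\kappa=\infty$, the limit in \eqref{g} is $\phi(r)$. This gives \eqref{reverse}.
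\end{proof}

\begin{example}\label{ex1}
Let $Q_n$ be uniform, and let $P_n$ be uniform on $\lfloor\omega k\rfloor$ cells, where $0<\omega<1$. The case $\omega=1/2$ is an example in \cite{HV10}. Here $R_\alpha=\ln(1/\omega)$ for all $\alpha$, and $r=1/\omega$. In dense models all orders in $(0,1]$ are therefore equally efficient.

If instead $k\sim n^\gamma$ with $1<\gamma<2$, then $\kappa=1/(2-\gamma)$. For $\gamma=3/2$, formula \eqref{reverse} shows that the Freeman--Tukey statistic is strictly more efficient than the likelihood ratio statistic exactly when $\omega<1/16$. The efficiency tends to infinity as $\omega\to0$. Both statistics remain infinitely more efficient than the Pearson statistic.
\end{example}

\begin{example}\label{ex2}
Take the same alternatives and let $\lambda_n\to\lambda\in(0,\infty)$. We show that for every $\alpha<1$ and every $\lambda$, however large, $\BE(\alpha;1)>1$ if $\omega$ is small enough.

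First, $I_1(\lambda,s)\le s-m_1(\lambda)$ for $s>m_1(\lambda)$. To see this, let $s'>s$ and take $\nu=(1-\eps)\pi_{\lambda'}+\eps\delta_x$, where $\eps=(s'-m_1(\lambda))/(x\ln x)$ and $\lambda'$ is chosen to make the mean $\lambda$. As $x\to\infty$ we have $\lambda'\to\lambda$, $\nu(h_1)\to s'$ and
\[
D_1(\nu\|\pi_\lambda)\le D_1(\pi_{\lambda'}\|\pi_\lambda)-\eps\ln\pi_\lambda(x)\longrightarrow s'-m_1(\lambda).
\]
Next, $m_1(u)=u\sum_x\pi_u(x)\ln(x+1)\le u\ln(u+1)$ and $s_1=\omega m_1(\lambda/\omega)$. Therefore, as $\omega\to0$,
\[
I_1(\lambda,s_1)\le\lambda\ln(1/\omega)-\bigl(m_1(\lambda)-\lambda\ln\lambda\bigr)+o(1).
\]
The constant in parentheses is positive by Jensen's inequality.

Now let $\nu$ be admissible for $I_\alpha(\lambda,s_\alpha)$. Then $\nu(x^\alpha)\le\omega\,\pi_{\lambda/\omega}(x^\alpha)\le\omega^{1-\alpha}\lambda^\alpha$. Jensen's inequality for the law $x\nu(x)/\lambda$ gives $\nu(x\ln x)\ge\lambda\ln(\lambda/\omega)$. Let $H$ denote entropy. From $\ln x!\ge x\ln x-x$ we obtain
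\[
D_1(\nu\|\pi_\lambda)\ge\nu(x\ln x)-\lambda\ln\lambda-H(\nu)\ge\lambda\ln(1/\omega)-H(\nu).
\]
Put $\rho=1-\nu(0)\le\omega^{1-\alpha}\lambda^\alpha$. The geometric law maximizes entropy for a given mean, so $H(\nu)\le H(\rho,1-\rho)+\rho\ln(e\lambda/\rho)$. This tends to zero uniformly in $\nu$ as $\omega\to0$. Hence $I_\alpha(\lambda,s_\alpha)\ge\lambda\ln(1/\omega)-o(1)$, which proves the assertion.
\end{example}

\section{Uniformity}

Part (a) of Theorem~\ref{main} admits general hypotheses but requires $k=o(n)$. Part (b) admits many more cells but requires uniformity. One may ask whether (b) extends to hypotheses that are close to uniform. It is known that tests with unequal cell probabilities and small expected counts can be biased \cite{Hol,Hab}. The next result shows that the bias can affect any prescribed order while another prescribed order remains consistent.

\begin{proposition}\label{sharp}
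Let $\alpha_1\ne\alpha_2$ be positive, let $n/k\to\lambda\in(0,\infty)$, and let $\eps>0$. There are $Q_n$ and $P_n$ satisfying \textbf{I}$\alpha$ for all $\alpha>0$, with $|kq_j-1|<\eps$ and $|kp_j-1|<\eps$ for all $j$ and large $n$, such that
\[
K_{\alpha_1,n}\pto0,\qquad K_{\alpha_2,n}\pto\infty .
\]
In particular, $\BE(\alpha_1;\alpha_2)=0$.
\end{proposition}

\begin{proof}
We have $\alpha\hat D_{\alpha,n}=\sum_jq_jh_\alpha(W_j)$ and $uh_\alpha(x/u)=u^{1-\alpha}h_\alpha(x)+xuh_\alpha(1/u)$. Define
\[
\Gamma_\alpha(u,v)=u^{1-\alpha}m_\alpha(v)+vuh_\alpha(1/u),\qquad \psi_\alpha(u)=\frac{\partial\Gamma_\alpha}{\partial v}(u,u).
\]
As $u\to0$ we have $m_\alpha'(u)=O(u)$. Hence $\psi_1(u)\sim-\ln u$, and $1+(\alpha-1)\psi_\alpha(u)\sim u^{1-\alpha}$ for $\alpha\ne1$. The real analytic functions $1,\psi_{\alpha_1},\psi_{\alpha_2}$ are therefore linearly independent. The determinant of their values at three points is an analytic function on $(0,\infty)^3$ that does not vanish identically. So it is nonzero at some $u_1<\lambda<u_2<u_3$ arbitrarily close to $\lambda$.

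Choose positive weights $\omega_i$ with $\sum\omega_i=1$ and $\sum\omega_iu_i=\lambda$. Solve
\[
\sum_i\omega_id_i=0,\qquad\sum_i\omega_id_i\psi_{\alpha_1}(u_i)=-1,\qquad\sum_i\omega_id_i\psi_{\alpha_2}(u_i)=1
\]
for $d_1,d_2,d_3$. Divide the cells into three groups of sizes $\omega_ik+O(1)$. In group $i$ take $q_j$ proportional to $u_i$ and $p_j$ proportional to $u_i+td_i$. Apply Lemma~\ref{lln} to each group, and the law of large numbers to the group totals. This gives
\[
\hat D_{\alpha,n}\pto\frac1{\alpha\lambda}\sum_i\omega_i\Gamma_\alpha(u_i,u_i+td_i).
\]
The value $t=0$ corresponds to $\mathcal H$. For small fixed $t>0$ the limit is below its null value for $\alpha_1$ and above it for $\alpha_2$. The attained levels thus tend to $1$ and $0$ respectively. The likelihood ratios are bounded and have a nonconstant limit, so \textbf{I}$\alpha$ holds.
\end{proof}

If $k\le n$, as in \cite{HV10}, and $k/n$ does not tend to zero, Proposition~\ref{sharp} applies along a subsequence. Within that model, therefore, $k/n\to0$ is necessary and sufficient for the conclusion of Theorem~\ref{main}(a) to hold for all regular hypotheses and identifiable alternatives.

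\section{Appendix: Relations to previous results}

Definition~\ref{def} compares exponents at the same sample size, as does \cite{HV08}. In \cite{HV10} the efficiency is instead the limit of $\tilde n/n$, where the second statistic, with $\tilde n$ observations and $k_{\tilde n}$ cells, matches the exponent of the first. For regular hypotheses and $k=o(n)$, Lemmas~\ref{dense} and \ref{jump} provide the Bahadur functions required there, with generating sequences $1$ and $n/B_{\alpha,n}$.

If $\alpha_1\le1$, the first exponent is asymptotic to $R_{\alpha_1}n$, and the second is asymptotic to $R_{\alpha_2}\tilde n$ or is $o(\tilde n)$. So $\tilde n/n$ has the limit given in Theorem~\ref{main}(a). If $\alpha_1>1$, then $\tilde n$ depends on how the hypothesis varies with the sample size. Suppose that $q_{\min}$ is regularly varying in $n$. Then $B_{\alpha_2,n}$ is regularly varying with index at least $1/\alpha_2$, and $B_{\alpha_2,\tilde n}/B_{\alpha_2,n}\to\infty$ again forces $\tilde n/n\to\infty$.

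Parts (b) and (c) of Theorem~\ref{main} refer to Definition~\ref{def}. The threshold in (b) also appears when sample sizes are compared on a common partition.

\begin{proposition}\label{size}
For each $k$ let the hypothesis be uniform, and let an alternative be given. Suppose that, as $k\to\infty$, the likelihood ratios satisfy the convergence and integrability conditions of \textbf{U}$\alpha$. Let $\ell=\ell_k\to\infty$, and let $n_\alpha$ be the least $n$ for which the test $K_{\alpha,n}\ge\ell$, of level $e^{-\ell}$, has power at least $1/2$. Then
\[
n_\alpha\asymp\begin{cases}
\sqrt{k\ell}+\ell,&\alpha\le1,\\[2pt]
\sqrt{k\ell}+\sqrt k\,(\ell/\ln k)^{\alpha/2},&\alpha>1,\ \ell\le k^{1/\alpha}\ln k,\\[2pt]
k^{1-1/\alpha}\ell/\ln k,&\alpha>1,\ \ell>k^{1/\alpha}\ln k.
\end{cases}
\]
For $\alpha>1$ it follows that $n_\alpha/n_1\to\infty$ if and only if $\ell/(\ln k)^{\alpha/(\alpha-1)}\to\infty$.
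\end{proposition}

\begin{proof}
Put $\sigma(n)=\min\{n,n^2/k\}$ for $\alpha\le1$. For $\alpha>1$ put $\sigma(n)=\min\{n^2/k,(n^2/k)^{1/\alpha}\ln k\}$ if $n\le k$, and $\sigma(n)=nk^{1/\alpha-1}\ln k$ if $n>k$. By Theorem~\ref{exponents} and \eqref{order}, $K_{\alpha,n}/\sigma(n)$ and its reciprocal are bounded in probability along every sequence with $n^2/k\to\infty$.

For large $k$ the function $\sigma$ is continuous, at most $n^2/k$, and piecewise a power of $n$ with exponent $1$, $2$ or $2/\alpha$. The root $n_*$ of $\sigma(n_*)=\ell$ has the order stated. If $n/n_*\to\infty$, then $K_{\alpha,n}/\ell\pto\infty$. Hence $n_\alpha=O(n_*)$.

It remains to show that the power tends to zero if $n/n_*\to0$. We may assume that $\mu\to c\in[0,\infty]$. If $c=\infty$, then $K_{\alpha,n}/\ell\pto0$. Otherwise the number of pairs of observations sharing a cell has mean $\binom n2\sum p_j^2=O(\mu)$. If $c=0$, it follows that $S_\alpha=0$, and so $K_{\alpha,n}=0$, with probability tending to one. If $0<c<\infty$, then $S_\alpha$ is bounded in probability. Under $\mathcal H$ the number of cells with two observations has the classical limit law $\pi_c$, so $\PP_0(S_\alpha\ge s)$ stays away from zero for every fixed $s$. Thus $K_{\alpha,n}$ is bounded in probability. The last assertion follows by comparing the displayed orders.
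\end{proof}

The last part of this proof also shows why \textbf{U}$\alpha$ includes $\mu\to\infty$: for bounded $\mu$ none of the tests is consistent. The order $\sqrt{k\ell}+\ell$ is that of the optimal sample complexity of uniformity testing with error $e^{-\ell}$ at a fixed distance \cite{DGPP}. An example of Peebles, presented in \cite{GP}, shows that the Pearson test can miss the optimal order.

Several special cases of the tail estimates are known. For the Pearson statistic in dense models, the effect of a single overfull cell goes back to \cite{QR}. The uniform case of Lemma~\ref{jump} under \eqref{old} is in \cite{HV08,HV10}. In sparse uniform models, Ronzhin \cite{Ron} expressed the slopes of statistics satisfying Cram\'er's condition through a saddle point equation (see the survey in \cite{Mir}), and Kolodzei \cite{Kol} treated symmetric statistics violating that condition. No priority is therefore claimed for Theorem~\ref{exponents}(b). It is proved here because Theorem~\ref{main}(b) and Example~\ref{ex2} need it in this form.

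In very sparse models, $\mu\phi(r)$ is the exponent that Huang and Meyn \cite{HM} found for the coincidence test. They also showed that the Pearson exponent is $o(\mu)$ when $k=o(n^2/\ln^2n)$. Lemma~\ref{vsparse} goes further by giving the exact exponent for every positive order. The necessity of \eqref{new} and the reversal \eqref{reverse} both depend on this.

\end{document}
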